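# WHEN DO FINITE MOMENTS MAKE A LIKELIHOOD RATIO DERIVATIVE ESTIMATOR UNBIASED? THE CASE OF I.I.D. INPUTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An unbiased likelihood ratio derivative estimator can have infinite variance. We ask whether finite variance forces unbiasedness. The inputs are i.i.d. from a smooth, identifiable family $f_\theta$ with common support. They are simulated from a density $g$ under which the first two derivatives of $\ln f_\theta$ have, locally uniformly, an exponential moment. The cost has no explicit dependence on $\theta$, and the horizon is any randomized stopping time with finite mean. Suppose that the cost and derivative estimators have finite variance at each point near $\theta_*$. We prove that the interchange of derivative and expectation can fail at $\theta_*$ if and only if $\theta_*$ locally maximizes $E_g[\ln(f_\theta/f_{\theta_*})]$ but not $E_g[(f_\theta/f_{\theta_*})^2]$. A similar criterion holds for every moment order $k>1$, with a stronger horizon condition when $k<2$. If $g=f_{\theta_0}$, finite variance on a set containing $\theta_0$ gives unbiasedness at all its other points. At $\theta_0$ itself, if the Fisher information is nonsingular, the bias can be arbitrarily large with all moments finite.

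( DERIVATIVE ESTIMATION, LIKELIHOOD RATIO, RANDOM HORIZON )

## 1. Introduction

L'Ecuyer (1995) gives domination conditions under which a likelihood ratio (LR) derivative estimator is unbiased and has finite moments. He also exhibits an unbiased estimator whose variance is infinite. We take up the reverse question. Suppose that the variance is finite at each parameter value of interest, with no uniform bound. Must the estimator be unbiased? Over a random horizon, the answer depends on the position of the parameter relative to the sampling density.

Let $\Theta\subseteq\mathbb R^d$ be open and convex. The inputs $\zeta_1,\zeta_2,\dots$ are i.i.d., with density $f_\theta$ under $P_\theta$ and density $g$ under the sampling law $G$. An independent uniform variable $U$ is available for randomization, and $\mathfrak F_n=\sigma(U,\zeta_1,\dots,\zeta_n)$. A *model* consists of a stopping time $\tau\ge1$, finite $G$-almost surely, and an $\mathfrak F_\tau$-measurable cost $h$, set to zero when $\tau=\infty$. The cost does not depend on $\theta$. Without this restriction, the cost $1\{U\le\theta\}$ would answer our question trivially. The cost estimator and the LR derivative estimator are

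$$H(\theta)=h\prod_{i=1}^{\tau}\frac{f_\theta(\zeta_i)}{g(\zeta_i)},\qquad \psi(\theta)=\nabla H(\theta).$$

Put $\alpha(\theta)=E_\theta[h]=E_G[H(\theta)]$. The *interchange is valid* at $\theta$ if $\alpha$ is differentiable there and

$$\nabla\alpha(\theta)=E_G[\psi(\theta)].\tag{1}$$

In this setting, the substance of Assumption A1($r$) of L'Ecuyer (1995) on an open set $\Upsilon$ is that $E_G[\sup_{\theta\in\Upsilon}|\psi(\theta)|^r]<\infty$. We write $\|\cdot\|_r$ for the norm of $L^r(G)$, $E_\nu$ for expectation over one input with density $\nu$, and $\mathrm{KL}$ for Kullback–Leibler divergence. The following assumption is in force except in §4.4. It involves neither $h$ nor $\tau$.

**ASSUMPTION B.** (a) The densities $f_\theta$ and $g$ are strictly positive with respect to a common $\sigma$-finite measure. Distinct values of $\theta$ give distinct laws, and $\ln f_\theta(\zeta)$ is twice continuously differentiable in $\theta$ for each $\zeta$.

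(b) For each compact $K\subset\Theta$, the function

$$D(\zeta)=\sup_{\theta\in K}\left(|\nabla\ln f_\theta(\zeta)|+\|\nabla^2\ln f_\theta(\zeta)\|\right)$$

is integrable under each $f_\theta$, $\theta\in K$, and $E_g[e^{aD}]<\infty$ for some $a>0$. ■

Fix a real number $k>1$, and let $p=k/(k-1)$. A model is *$k$-regular at $\theta_*$* if $H(\theta)$ and $\psi(\theta)$ belong to $L^k(G)$ for each $\theta$ in some neighborhood of $\theta_*$, and

$$E_G\big[\tau^{\max(1,\,p/2)}\big]<\infty.\tag{2}$$

For $k\ge2$, (2) only asks for a finite expected run length. The point $\theta_*$ is *$k$-exceptional* if the interchange fails at $\theta_*$ for some model that is $k$-regular there. Define

$$y_\theta=\ln\frac{f_\theta}{f_{\theta_*}},\qquad \ell(\theta)=E_g[y_\theta],\qquad \ell_p(\theta)=\frac1p\ln E_g[e^{py_\theta}].$$

Both functions vanish at $\theta_*$, and $\ell\le\ell_p$. Changing $\theta_*$ only adds a constant to $\ell$. Maximizing $\ell$ amounts to minimizing $\mathrm{KL}(g\|f_\theta)$, when the latter is finite.

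Our main result, Proposition 3, is that under Assumption B,

> $\theta_*$ is $k$-exceptional if and only if it is a local maximizer of $\ell$ and is not a local maximizer of $\ell_p$.

Away from the local maximizers of $\ell$, $k$-regularity even implies A1($r$) locally, for every $r<k$. There, the domination condition follows from pointwise moments, with an arbitrarily small loss in the order.

Earlier interchange theorems give sufficient conditions; see Reiman and Weiss (1989) and L'Ecuyer (1990, 1995). Glynn and L'Ecuyer (1995) assume an exponential moment for the horizon. Heidergott and Vázquez-Abad (2006) weaken that requirement. Rhee and Glynn (2017) replace it, for Markov chain functionals, by Lyapunov inequalities, one of which must hold with a common Lyapunov function over a parameter neighborhood. The usual statistical condition is also uniform, since it bounds $E_\theta[h^2]$ locally (Ibragimov and Has'minskii 1981, §I.7).

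The closest work known to us concerns the Cramér–Rao inequality, whose proof uses (1). Simons (1980) showed that sequential unbiased estimators of a normal mean can violate it, and Simons and Woodroofe (1983) recovered it for almost every parameter. Thus the possibility of failure over a random horizon is known. What we add is an exact determination, for a given sampling density and moment order, of the points where failure is possible. The inequality $\ell_p\le0$ appears in learning theory as the *central condition* (van Erven et al. 2015), where it serves a different purpose.

In §2, we prove that finite moments suffice in two situations. In §3, we construct counterexamples in all the remaining ones. Under a second-order condition, we also make $\alpha$ differentiable with an arbitrarily large bias. Examples follow in §4.

## 2. Two Situations in Which Finite Moments Suffice

Throughout, $\delta=\theta-\theta_*$, and $D$ refers to a compact convex neighborhood $K$ of $\theta_*$. Let

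$$R_n(\theta)=\exp\sum_{i=1}^n y_\theta(\zeta_i),\qquad S_n(\theta)=\nabla\ln R_n(\theta),\qquad T_n=\sum_{i=1}^nD(\zeta_i).$$

Then $H(\theta)=H(\theta_*)R_\tau(\theta)$ and $\psi(\theta)=H(\theta)S_\tau(\theta)$. On $K$, both the gradient and the Hessian of $\ln R_n$ have norm at most $T_n$.

The first result needs a moment at only two parameter values, and no moment of $\tau$.

**PROPOSITION 1.** *Suppose that $\ell(\theta_1)>\ell(\theta_*)$, and that $H(\theta_*)$ and $H(\theta_1)$ belong to $L^k(G)$. For every $r\in[1,k)$, there is a neighborhood $\Upsilon$ of $\theta_*$ such that*

$$\sup_{\theta\in\Upsilon}\big(|H(\theta)|+|\psi(\theta)|\big)\in L^r(G).$$

*In particular, $\alpha$ is continuously differentiable near $\theta_*$ and (1) holds there.*

PROOF. Choose $K$ to contain $\theta_1$, and define $q$ by $1/r=1/k+1/q$. The function $\lambda\mapsto E_g[\exp(-q\lambda y_{\theta_1})]$ is finite near zero, where its derivative is $-q\ell(\theta_1)<0$. Fix $\lambda\in(0,1)$ so small that this expectation is below 1 and $q\lambda|\theta_1-\theta_*|<a$. By dominated convergence, for small $\varepsilon\in(0,1)$ the function

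$$w=\exp(2\varepsilon D-\lambda y_{\theta_1})$$

satisfies $E_g[w^q]<1$. Hence

$$E_G\Big[\prod_{i=1}^\tau w^q(\zeta_i)\Big]\le\sum_{n\ge1}(E_g[w^q])^n<\infty.$$

Take $\varepsilon$ small enough that $|\delta|\le\varepsilon$ implies $\theta\in K$. For such $\theta$,

$$\begin{aligned}|H(\theta)|+|\psi(\theta)|&\le |H(\theta_*)|e^{\varepsilon T_\tau}(1+T_\tau)\le\varepsilon^{-1}|H(\theta_*)|e^{2\varepsilon T_\tau}\\&=\varepsilon^{-1}|H(\theta_*)|^{1-\lambda}|H(\theta_1)|^{\lambda}\prod_{i=1}^\tau w(\zeta_i).\end{aligned}\tag{3}$$

Hölder's inequality puts the right side in $L^r(G)$. The last assertion follows by dominated convergence. ■

At a maximizer of $\ell$, no better point $\theta_1$ is available. A supermartingale can sometimes take its place.

**PROPOSITION 2.** *Suppose that $\theta_*$ is a local maximizer of $\ell_p$, that $H(\theta_*)\in L^k(G)$, and that (2) holds. Then the interchange is valid at $\theta_*$.*

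PROOF. Write $R_n=R_n(\theta)$ and $S_n=S_n(\theta_*)$. By Hölder's inequality, it suffices to prove that $S_\tau\in L^p(G)$ and

$$\|R_\tau-1-\delta\cdot S_\tau\|_p=o(|\delta|).\tag{4}$$

Near $\theta_*$ we have $\ell\le\ell_p\le0$. Thus $\nabla\ell(\theta_*)=0$, so $S_n$ is a centered random walk under $G$. Also, $R_n^p$ is a nonnegative $G$-supermartingale for small $\delta$.

We use two inequalities from Gut (1988, §I.5). For i.i.d. summands with a finite moment of order $r\ge1$, the $r$-th absolute moment of the stopped sum is at most $CE[\tau^r]$. If the summands are centered and $r\ge2$, it is at most $CE[\tau^{r/2}]$. The constant does not depend on $\tau$. Put

$$W_n=\max_{i\le n}|S_i|+T_n^{1/2},\qquad W=W_\tau.$$

These inequalities, Doob's maximal inequality, and (2) give $W\in L^{\max(p,2)}(G)$.

By Taylor's formula, $|\ln R_n-\delta\cdot S_n|\le|\delta|^2W_n^2$. So whenever $|\delta|W_n\le1$,

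$$R_n\le e^2,\qquad |R_n-1-\delta\cdot S_n|\le C'|\delta|^2W_n^2$$

for an absolute constant $C'$. Let $\sigma=\inf\{n:|\delta|W_n>1\}$ and $A=\{\sigma\le\tau\}=\{|\delta|W>1\}$. The contribution of $A^c$ to (4) is at most

$$C'|\delta|\,\|W\min(1,|\delta|W)\|_p=o(|\delta|).$$

On $A$, we have

$$\|(1+|\delta||S_\tau|)1_A\|_p\le2|\delta|\,\|W1_A\|_p=o(|\delta|),$$

and in particular $G(A)=o(|\delta|^p)$.

It remains to bound $R_\tau$ on $A$. Note that $R_\sigma\le\exp(2+|\delta|D(\zeta_\sigma))$. Use optional sampling, and then separate the inputs with $|\delta|D>1$. Wald's equation gives

$$E_G[R_\tau^p1_A]\le E_G[R_\sigma^p1_A]\le e^{3p}G(A)+e^{2p}E_G[\tau]\,E_g\big[e^{p|\delta|D}1\{|\delta|D>1\}\big].$$

When $p|\delta|\le a/2$, the last expectation is at most $e^{-a/(2|\delta|)}E_g[e^{aD}]$. The right side is therefore $o(|\delta|^p)$, which proves (4). ■

## 3. Failure of the Interchange with Finite Moments

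### 3.1. Building a Model from Blocks

From now on, $K$ is a closed ball centered at $\theta_*$, and

$$F(r)=\{\theta_*\}\cup\{\theta\in K:|\delta|\ge r\}.$$

Fix a function $\Psi\ge1$ on the positive integers with $\ln\Psi(n)=o(n)$. Our horizons will satisfy $E_G[\Psi(\tau)]<\infty$. Increasing $\Psi$ if necessary, we assume $\Psi(n)\ge e^{\sqrt n}$, so that they have moments of all orders.

A *block* of length $n$ is a bounded function $\phi$ of $\zeta_1,\dots,\zeta_n$ such that $T_n$ is bounded on $\{\phi\ne0\}$. Define

$$\alpha_\phi(\theta)=E_G[\phi R_n(\theta)],\qquad N_\phi(\theta)=\Psi(n)\,\|\phi R_n(\theta)(1+T_n)\|_k.$$

On $K$, $N_\phi$ is bounded, $\alpha_\phi$ is continuously differentiable, and $|\alpha_\phi|+|\nabla\alpha_\phi|\le N_\phi$. We combine blocks by selecting one at random, as in the single-term estimator of Rhee and Glynn (2015).

**LEMMA 1.** *Let $\phi_1,\phi_2,\dots$ be blocks with $N_{\phi_j}\le\varepsilon4^{-j}$ on $F(r_j)$, where $r_j\to0$. There is a model, $k$-regular at $\theta_*$, whose horizon depends only on $U$, such that*

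$$\alpha=\sum_j\alpha_{\phi_j}\ \text{ on }K,\qquad \big\||H(\theta_*)|+|\psi(\theta_*)|\big\|_k\le\varepsilon,\qquad E_G[\Psi(\tau)]<\infty.$$

*Moreover, $\alpha$ is continuously differentiable on the interior of $K\setminus\{\theta_*\}$.*

PROOF. Let $n_j$ be the length of $\phi_j$. Use $U$ to select index $j$ with probability $\pi_j=2^{-j}/\Psi(n_j)$, and in that case set

$$\tau=n_j,\qquad h=\frac{\phi_j}{\pi_j}\prod_{i=1}^{n_j}\frac{g(\zeta_i)}{f_{\theta_*}(\zeta_i)}.$$

If no index is selected, set $\tau=1$ and $h=0$. Then $E_G[\Psi(\tau)]\le\Psi(1)+1$.

When $j$ is selected, $H(\theta)=\phi_jR_{n_j}(\theta)/\pi_j$. This event contributes at most $2^jN_{\phi_j}(\theta)$ to the $L^k$ norm of $|H(\theta)|+|\psi(\theta)|$. Each $\theta\in K$ belongs to all but finitely many $F(r_j)$, so these bounds are summable. At $\theta_*$ their sum is at most $\varepsilon$. This also justifies the series for $\alpha$. The series of gradients converges locally uniformly away from $\theta_*$. ■

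Our blocks come from the change of measure used for large deviation lower bounds (Dembo and Zeitouni 1998). Let $\nu$ be a positive density with $\kappa=\mathrm{KL}(\nu\|g)<\infty$, and let $\gamma>0$. Suppose that an event $A$, determined by $\zeta_1,\dots,\zeta_n$, satisfies

$$\nu^{\otimes n}(A)\ge\frac12,\qquad T_n\le Cn\quad\text{and}\quad\sum_{i=1}^n\ln\frac{\nu(\zeta_i)}{g(\zeta_i)}\le n(\kappa+\gamma)\quad\text{on }A.\tag{5}$$

Then $G(A)\ge\frac12e^{-n(\kappa+\gamma)}$. For $t\in K$, consider the block

$$\phi=\frac{1_A}{G(A)R_n(t)}.\tag{6}$$

Since $\|1_A/G(A)\|_k=G(A)^{-1/p}$, it satisfies

$$\alpha_\phi(\theta)=E_G\Big[\frac{R_n(\theta)}{R_n(t)}\,\Big|\,A\Big],\qquad \|\phi R_n(\theta)\|_k\le2e^{n(\kappa/p+\gamma)}\sup_A\frac{R_n(\theta)}{R_n(t)}.\tag{7}$$

**LEMMA 2.** *Suppose that there are points $t_j\to\theta_*$ in $K$, radii $r_j\to0$, and positive densities $\nu_j$ with $E_{\nu_j}[D]<\infty$, such that*

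$$E_{\nu_j}[y_{t_j}-y_\theta]>\frac1p\mathrm{KL}(\nu_j\|g)\qquad\text{for all }\theta\in F(r_j).\tag{8}$$

*Then some model with $h\ge0$ is $k$-regular at $\theta_*$ and has $\alpha$ discontinuous at $\theta_*$.*

PROOF. Fix $j$ and drop it from the notation. By compactness, the left side of (8) is at least $\kappa/p+4\gamma$ on $F(r)$, for some $\gamma>0$. Put $C=E_\nu[D]+1$, and take a finite $(\gamma/C)$-net in $F(r)$. Let $A$ be the event that the two pathwise bounds in (5) hold and that

$$\ln R_n(t)-\ln R_n(\theta)\ge n(\kappa/p+3\gamma)$$

at each net point. By the law of large numbers, $\nu^{\otimes n}(A)\to1$.

On $A$, $\ln R_n$ is $Cn$-Lipschitz. So the last inequality holds throughout $F(r)$ with $2\gamma$ in place of $3\gamma$. By (7), the nonnegative block (6) has

$$\alpha_\phi(t)=1,\qquad N_\phi\le2\Psi(n)(1+Cn)e^{-\gamma n}\quad\text{on }F(r).$$

The bound tends to zero. Choose $n$ large for each $j$, and apply Lemma 1 with $\varepsilon=1/2$. Then $\alpha(t_j)\ge1$ for all $j$, whereas $\alpha(\theta_*)\le1/2$. ■

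### 3.2. The Exact Criterion

**PROPOSITION 3.** *Under Assumption B, the point $\theta_*$ is $k$-exceptional if and only if it is a local maximizer of $\ell$ and is not a local maximizer of $\ell_p$.*

PROOF. If $\theta_*$ is not a local maximizer of $\ell$, each of its neighborhoods contains a point $\theta_1$ as in Proposition 1. If it is a local maximizer of $\ell_p$, Proposition 2 applies. This proves the "only if" part. For the converse, we verify (8) in two cases.

*Case 1: the local maximum of $\ell$ is strict.* Choose $K$ so that $\ell<0$ on $K\setminus\{\theta_*\}$. There are points $t_j\to\theta_*$ with $0<\ell_p(t_j)<\infty$. Define the densities

$$\nu_j=g\exp\big(py_{t_j}-p\ell_p(t_j)\big).$$

A direct computation gives

$$E_{\nu_j}[y_{t_j}]-\frac1p\mathrm{KL}(\nu_j\|g)=\ell_p(t_j)>0.\tag{9}$$

By Assumption B(b) and dominated convergence, $E_g[D\,|\nu_j/g-1|]\to0$. Consequently $E_{\nu_j}[y_\theta]\to\ell(\theta)$ uniformly on $K$. Recall that $y_{\theta_*}=0$. For each fixed $r>0$, we thus have $E_{\nu_j}[y_\theta]\le0$ on $F(r)$ for all large $j$. After discarding finitely many indices, we can let $r_j\to0$ slowly enough that this holds on $F(r_j)$. Together with (9), this gives (8).

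*Case 2: the local maximum is not strict.* Choose $K$ so that $\ell\le0$ on $K$. There are points $t_j\to\theta_*$, different from $\theta_*$, with $\ell(t_j)=0$. Set $r_j=2|t_j-\theta_*|$, and fix $j$.

The function $\theta\mapsto\mathrm{KL}(f_{t_j}\|f_\theta)$ is continuous and positive on the compact set $F(r_j)$. It is therefore at least $2c$ there, for some $c>0$. Let $\tilde f$ be $f_{t_j}$ conditioned on $\{f_{t_j}\le Mg\}$. Since $D$ is integrable under $f_{t_j}$, a large $M$ gives

$$E_{\tilde f}[y_{t_j}-y_\theta]\ge c\quad\text{on }F(r_j).$$

Take $\nu_j=(1-\lambda)g+\lambda\tilde f$. The left side of (8) is at least $-(1-\lambda)\ell(\theta)+\lambda c\ge\lambda c$. On the other hand,

$$\mathrm{KL}(\nu_j\|g)\le\lambda^2E_g[(\tilde f/g-1)^2],$$

and $\tilde f/g$ is bounded. Hence (8) holds for small $\lambda>0$. ■

The criterion can usually be checked from two matrices. Let

$$s=\nabla\ln f_\theta\big|_{\theta=\theta_*},\qquad J=-\nabla^2\ell(\theta_*),\qquad V=\mathrm{Cov}_g(s).$$

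These are the matrices of maximum likelihood theory for misspecified models (White 1982). If $\nabla\ell(\theta_*)=0$, then

$$\ell(\theta)=-\tfrac12\delta^{\mathsf T}J\delta+o(|\delta|^2),\qquad \ell_p(\theta)=\tfrac12\delta^{\mathsf T}(pV-J)\delta+o(|\delta|^2).\tag{10}$$

We write $\prec$ and $\preceq$ for the usual orders on symmetric matrices. A stationary point with $J\succ0$ is thus $k$-exceptional if $pV-J$ has a positive eigenvalue, and is not if $pV\prec J$.

### 3.3. A Differentiable Expected Cost with an Arbitrarily Large Bias

In Lemma 2, the derivative does not exist. We now show that it can exist and be unrelated to the estimator. The first step is to approximate a fixed fraction of a given function by a block that is negligible at $\theta_*$.

**LEMMA 3.** *Suppose that $\nabla\ell(\theta_*)=0$ and $0\prec J\prec pV$. There are a ball $K$ and constants $\eta\in(0,1)$ and $\Lambda>0$, none depending on $k$, and a radius $\rho_k>0$, with the following property. Let $0<\rho\le\rho_k$, and let $u$ be continuous on $K$ and zero outside $\{\rho/4\le|\delta|\le2\rho\}$. For every $\varepsilon>0$, some block $\phi$ has $N_\phi\le\varepsilon$ on $F(\Lambda\rho)$ and*

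$$|u(\theta)-\alpha_\phi(\theta)+\alpha_\phi(\theta_*)|\le(1-\eta)|u(\theta)|+\varepsilon|\delta|\quad\text{on }K.\tag{11}$$

PROOF. *Step 1: tilted densities.* The map $(t,\beta)\mapsto E_g[\nabla y_t\,e^{\beta\cdot s}]$ is continuously differentiable near $(\theta_*,0)$. It vanishes at that point, with partial derivatives $-J$ and $V$. By the implicit function theorem, for $t$ near $\theta_*$ there are densities $\nu_t\propto ge^{\beta(t)\cdot s}$ such that

$$E_{\nu_t}[\nabla y_t]=0,\qquad \beta(t)=V^{-1}Jz+o(|z|),\qquad\text{where }z=t-\theta_*.$$

Put $\kappa_t=\mathrm{KL}(\nu_t\|g)$. Then $\kappa_t=\frac12z^{\mathsf T}JV^{-1}Jz+o(|z|^2)$.

The function $\theta\mapsto E_{\nu_t}[y_\theta]$ vanishes at $\theta_*$, is stationary at $t$, and has Hessian $-J+o(1)$ between them. Its value at $t$ is therefore $\frac12z^{\mathsf T}Jz+o(|z|^2)$. Hence

$$E_{\nu_t}[y_t]-\kappa_t/p=\tfrac12z^{\mathsf T}J\big(J^{-1}-(pV)^{-1}\big)Jz+o(|z|^2)>0\tag{12}$$

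for small $z\ne0$.

Choose $c>0$ with $J\succ5cI$. By dominated convergence, we can take $K$ so small that

$$\Delta=\sup_{\theta\in K}\|\nabla^2y_\theta-\nabla^2y_{\theta_*}\|$$

has $E_g[\Delta]<c$. Here $\nabla^2y_{\theta_*}$ is the Hessian evaluated at $\theta_*$. For $t$ in a smaller ball, $E_{\nu_t}[\Delta]\le c$, $E_{\nu_t}[\nabla^2y_{\theta_*}]\preceq-5cI$, and $E_{\nu_t}[D^2]$ is uniformly bounded. The inequalities of Markov and Chebyshev then give a constant $C$, independent of $n$ and $t$, such that

$$T_n\le Cn,\qquad |S_n(t)|\le C\sqrt n\tag{13}$$

with $\nu_t^{\otimes n}$-probability at least $3/4$. None of these choices involves $k$. Choose $\rho_k$ so that these properties and (12) hold for $0<|z|\le4\rho_k$.

*Step 2: a bump at each point.* Let $Z=\{t:\rho/8\le|t-\theta_*|\le4\rho\}$. By continuity, the left side of (12) is at least $4\gamma$ on $Z$, for some $\gamma>0$. Let $A_{n,t}$ be the event on which (13) holds, the last bound in (5) holds for $\nu_t$, and

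$$\ln R_n(t)\ge n(\kappa_t/p+3\gamma),\qquad \nabla^2\ln R_n\preceq-2cnI\ \text{ on }K.\tag{14}$$

The Hessian bound holds as soon as the sample averages of $\Delta$ and $\nabla^2y_{\theta_*}$ are within $c$ of their means. All the averages involved have summands with uniformly bounded variances. So for large $n$, $\nu_t^{\otimes n}(A_{n,t})\ge1/2$ for every $t\in Z$.

Let $\phi_{n,t}$ be the corresponding block (6), and write $b_{n,t}=\alpha_{\phi_{n,t}}$. Taylor's formula at $t$, with (7), (13) and (14), gives

$$e^{-Cx-Cx^2}\le b_{n,t}(\theta)\le e^{Cx-cx^2},\qquad x=\sqrt n\,|\theta-t|,\quad\theta\in K.\tag{15}$$

For large $n$, on $A_{n,t}$ we also have $|S_n(\theta_*)|\le C\sqrt n+4C\rho n\le8C\rho n$, and thus

$$\ln R_n(\theta)\le n\min\big(C|\delta|,\ 8C\rho|\delta|-c|\delta|^2\big).$$

Set $\Lambda=8C/c$. From (7) and (14),

$$\|\phi_{n,t}R_n(\theta)\|_k\le2e^{-\gamma n}\qquad\text{if }|\delta|\le\gamma/C\ \text{ or }\ |\delta|\ge\Lambda\rho.\tag{16}$$

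*Step 3: summing the bumps.* Let $Z_n=Z\cap n^{-1/2}\mathbb Z^d$, and define

$$M=\sup_{\xi\in\mathbb R^d}\sum_{i\in\mathbb Z^d}e^{C|\xi-i|-c|\xi-i|^2},\qquad \phi=\frac1M\sum_{t\in Z_n}u(t)\phi_{n,t},\qquad w_n=\frac1M\sum_{t\in Z_n}b_{n,t}.$$

Here $1\le M<\infty$, and $0\le w_n\le1$ by (15). For large $n$, every point of the support of $u$ is within $\sqrt{d/n}$ of $Z_n$. At such points $w_n\ge\eta:=e^{-2Cd}/M$. Therefore $|u-w_nu|\le(1-\eta)|u|$ on $K$. Furthermore,

$$|\alpha_\phi(\theta)-w_n(\theta)u(\theta)|\le\frac1M\sum_{t\in Z_n}|u(t)-u(\theta)|\,b_{n,t}(\theta)\longrightarrow0\tag{17}$$

uniformly on $K$ as $n\to\infty$. Indeed, uniform continuity of $u$ controls the terms with $x\le n^{1/4}$, and the upper bound in (15) controls the others.

In the region described in (16),

$$N_\phi=O\big(\Psi(n)\,n^{1+d/2}e^{-\gamma n}\big)\longrightarrow0$$

uniformly. This gives the required bound on $F(\Lambda\rho)$. It also shows that $\alpha_\phi$ and $\nabla\alpha_\phi$ tend uniformly to zero on a fixed small ball about $\theta_*$, where $u=0$. Inside that ball, (11) follows for large $n$ from the mean value theorem. Outside it, $|\delta|$ is bounded below, and (11) follows from (17). ■

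**PROPOSITION 4.** *Under Assumption B, suppose that $\nabla\ell(\theta_*)=0$ and $0\prec J\prec pV$. Let $v\in\mathbb R^d$ and $\varepsilon\in(0,1)$, and let $\Psi\ge1$ satisfy $\ln\Psi(n)=o(n)$. There is a model, $k$-regular at $\theta_*$, for which $\alpha$ is differentiable throughout a neighborhood of $\theta_*$ and*

$$\nabla\alpha(\theta_*)=v,\qquad \|\psi(\theta_*)\|_k\le\varepsilon,\qquad E_G[\Psi(\tau)]<\infty.$$

*If $J\preceq V$, the model can be chosen so that $H(\theta)$ and $\psi(\theta)$ have finite moments of all orders at every point of that neighborhood.*

PROOF. Choose $m_0\ge1$ with $2^{-m_0}\le\rho_k$. For $m\ge m_0$, take a continuous function $\chi_m:K\to[0,1]$ that equals 1 on the shell $\{2^{-m-1}\le|\delta|\le2^{-m}\}$ and vanishes outside $\{2^{-m-2}\le|\delta|\le2^{-m+1}\}$. Let $m(1),m(2),\dots$ be the nondecreasing sequence in which each $m\ge m_0$ occurs exactly $m$ times, and let $j_m$ be the index of its first occurrence.

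Start with $e_0(\theta)=v\cdot\delta$. At step $j$, apply Lemma 3 with $\rho=2^{-m(j)}$, $u=\chi_{m(j)}e_{j-1}$, and tolerance $\varepsilon4^{-j}$. Call the resulting block $\phi_j$, and put

$$e_j=e_{j-1}-\alpha_{\phi_j}+\alpha_{\phi_j}(\theta_*).$$

By (11),

$$|e_j|\le(1-\eta\chi_{m(j)})|e_{j-1}|+4^{-j}|\delta|.\tag{18}$$

In particular, $|e_j|\le(|v|+1)|\delta|$ for all $j$.

Lemma 1, with $r_j=\Lambda2^{-m(j)}$, turns these blocks into a model. It supplies the moment bounds and differentiability away from $\theta_*$. It also shows that $e_j(\theta)\to v\cdot\delta-\alpha(\theta)+\alpha(\theta_*)$. On the $m$-th shell, (18) contracts by the factor $1-\eta$ at $m$ consecutive steps. Therefore, on that shell,

$$|\alpha(\theta)-\alpha(\theta_*)-v\cdot\delta|\le\big[(1-\eta)^m(|v|+1)+2\cdot4^{-j_m}\big]\,|\delta|.$$

The bracket tends to zero as $m\to\infty$, so $\nabla\alpha(\theta_*)=v$.

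If $J\preceq V$, Lemma 3 applies to every order, with the same $K$, $\eta$ and $\Lambda$. At step $j$, use it with an order $k_j\ge k$, where $k_j\to\infty$ slowly enough that $2^{-m(j)}\le\rho_{k_j}$. Blocks are bounded and $L^r$ norms increase with $r$. Hence the summation in Lemma 1 converges for every fixed order. ■

The restriction on $\Psi$ cannot be relaxed to allow $\Psi(n)=z^n$ with $z>1$. Indeed, the Cauchy–Schwarz inequality and optional sampling give

$$E_G[e^{bT_\tau}]^2\le E_G\big[(E_g[e^{2bD}])^\tau\big].$$

If $\tau$ has an exponential moment, this is finite for small $b>0$. The first line of (3) and Hölder's inequality then validate the interchange whenever $H(\theta_*)\in L^k(G)$. This is the familiar role of an exponential moment, as in Glynn and L'Ecuyer (1995). Proposition 4 shows that, for general costs, no subexponential moment can replace it.

## 4. Locating the Exceptional Points in Some Examples

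### 4.1. Simulating at a Fixed Parameter Value

Let $g=f_{\theta_0}$, in any family for which Assumption B holds. Then $\theta_0$ is the unique global maximizer of $\ell$. Suppose that $H(\theta)\in L^k(G)$ at every point of a set $\Upsilon$ containing $\theta_0$. Proposition 1, with $\theta_1=\theta_0$, shows that the derivative estimator is unbiased throughout $\Upsilon\setminus\{\theta_0\}$.

Now take $\theta_*=\theta_0$. Since $E_g[e^{y_\theta}]=1$, Jensen's inequality gives $\ell_p(\theta)>0$ for $\theta\ne\theta_0$. So $\theta_0$ is $k$-exceptional for every $k>1$. Differentiating the same identity twice gives $\nabla\ell(\theta_0)=0$ and $J=V$, the Fisher information. If this matrix is nonsingular, Proposition 4 yields a biased estimator with all moments finite near $\theta_0$. The only point of $\Upsilon$ at which moments leave the question open is thus the one at which the simulation is run.

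### 4.2. Exponential Service Times: One Variance Suffices

Let $f_\theta$ be exponential with mean $\theta$, as in the GI/M/1 examples of L'Ecuyer (1995), and let $g=f_{\theta_0}$. Interarrival times whose law is unchanged cancel from all the ratios. With rates $\mu=1/\theta$, $\mu_0=1/\theta_0$ and $\mu_1=1/\theta_1$,

$$E_g\big[(f_\theta/f_{\theta_1})^2\big]=\frac{\mu_0\mu^2}{\mu_1^2(\mu_0+2\mu-2\mu_1)}$$

when the denominator is positive. This expectation is below 1 exactly when $\mu$ lies strictly between $\mu_1$ and $\mu_1(2\mu_1-\mu_0)/\mu_0$. At such a point, the proof of Proposition 1 works with $k=q=2$ and $\lambda=1$. It then uses a moment of $H(\theta_1)$ alone.

For instance, suppose that the cost estimator has finite variance at the single value $1.5\,\theta_0$. Then the derivative estimator is unbiased on $(1.5\,\theta_0,\,4.5\,\theta_0)$, whatever the cost and the stopping time.

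### 4.3. Exponential Families and a Sharp Threshold

Consider a minimal exponential family with natural parameter $\theta$ and sufficient statistic $X$, and suppose that $E_g[e^{a|X|}]<\infty$ for some $a>0$. Assumption B holds and $\ell$ is strictly concave. There is therefore at most one exceptional point, the solution of $E_{f_{\theta_*}}[X]=E_g[X]$. For $d=1$, (10) shows that this point is $k$-exceptional if

$$\mathrm{Var}_g(X)>\frac{k-1}{k}\,\mathrm{Var}_{f_{\theta_*}}(X),$$

and is not if the inequality is reversed.

Proposition 3 also decides the case of equality. Let $f_\theta$ be exponential with mean $\theta=1/\mu$, and let $g$ be the gamma density $g_m$ with mean 1 and shape $m$. The only candidate is $\theta_*=1$, and

$$e^{p\ell_p(\theta)}=\mu^p\big(1+p(\mu-1)/m\big)^{-m}.$$

By Bernoulli's inequality, this is at most 1 for all $\mu$ near 1 exactly when $m\ge p$. For $k=2$, no point is exceptional if $m\ge2$. If $m<2$, then $J=1<2/m=2V$, and Proposition 4 produces an arbitrarily large bias at $\theta_*=1$.

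For $m\ge2$, the ratio $f_1/g_m$ itself has infinite variance, so regularity is a strong requirement. This drawback can be avoided. The density $g=\frac14f_1+\frac34g_4$ has $f_1/g\le4$ and $2V=7/8<J$, so it too has no 2-exceptional point.

### 4.4. A Heavy-Tailed Sampling Density

The exponential moment in Assumption B cannot be dropped. Keep the exponential family of §4.2, and take $g(\zeta)=2(1+\zeta)^{-3}$, whose mean is 1. The only local maximizer of $\ell$ is 1. Nevertheless, every $\theta_*\ge1$ is $k$-exceptional for every $k>1$.

To see this, note that Lemmas 1 and 2 use no exponential moment. Let $t_j$ decrease strictly to $\theta_*$, and put $r_j=2(t_j-\theta_*)$. Let $g^{(x)}$ be $g$ conditioned on $[x,x+1]$. For large $x$, choose $\lambda=O(1/x)$ so that $\nu_j=(1-\lambda)g+\lambda g^{(x)}$ has mean $t_j$. By convexity,

$$\mathrm{KL}(\nu_j\|g)\le\lambda\,\mathrm{KL}(g^{(x)}\|g)=O\big((\ln x)/x\big).$$

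Since $y_\theta$ is affine in $\zeta$, the left side of (8) equals $\mathrm{KL}(f_{t_j}\|f_\theta)$. This does not depend on $x$ and has a positive minimum on $F(r_j)$. Hence (8) holds for large $x$.

## 5. Conclusion

For i.i.d. inputs satisfying Assumption B, costs with no explicit dependence on $\theta$, and horizons satisfying (2), we have determined exactly where pointwise moments guarantee the interchange. The answer depends only on the input family, the sampling density and the order of the moment. It can therefore be worked out once and used for every system driven by those inputs. At a nonexceptional point, no dominating function has to be found. At an exceptional point, one needs further information, such as a bound that is uniform in $\theta$ or an exponential moment of the horizon.

Our counterexamples are constructed for the purpose, and we do not claim that standard queueing costs behave in this way. We have not treated Markov-dependent inputs or state-dependent sampling densities.
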